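# CRITICAL POINTS OF VARIATIONAL PROBLEMS OF FINITE INDEX AND GLOBAL INVERSE FUNCTION THEOREMS FOR PROPER GRADIENT MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrnes and Lindquist showed that a proper system of finitely many equations is well-posed if each of the associated variational problems has at most one critical point. We strengthen this principle for equations $J'(x)=y$, where $J$ is a $C^1$ functional on an open subset of a Banach space and $J'$ maps properly into a connected open subset of the dual. We assume that, at one point, $J$ lies locally above its tangent plane along a subspace of finite codimension. This is automatic in finite dimensions and for weakly lower semicontinuous functionals on reflexive spaces. We prove that if $J-y$ has at most one critical *value* for a *dense* set of data $y$, then the equation is solvable for *all* data. Under the same assumption at one point, we prove invariance of domain for locally injective, locally proper gradient maps on connected domains, and show that all critical points have the mod 2 critical groups of a nondegenerate critical point of one fixed index. This yields a Hadamard-type theorem for constrained problems with infinite-dimensional leaves. No second derivative, monotonicity or Fredholm property is assumed. The results are illustrated by Burgers' equation and by quasilinear systems.

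**Key words.** Variational problems, well-posedness, global inverse function theorems, invariance of domain, critical groups, Legendre transform.

**AMS subject classifications.** Primary: 58E05, 47J07. Secondary: 49K40, 49J45, 35J92.

## 1. Introduction

Let $X$ be a real Banach space, $U\subset X$ a nonempty open set, and $N$ a connected open subset of the dual $X^*$. Let $J:U\to\mathbb R$ be continuously Fréchet differentiable, with derivative

$$f=J':U\to N. \tag{1.1}$$

For $y\in N$, the solutions of

$$f(x)=y \tag{1.2}$$

are the critical points of

$$J_y(x)=J(x)-\langle y,x\rangle. \tag{1.3}$$

Problem (1.2) is *well-posed* if (1.1) is a homeomorphism. A necessary condition is that (1.1) be *proper*, meaning that compact subsets of $N$ have compact preimages. We shall often use the fact that proper maps between metric spaces are closed.

In the terminology of Byrnes and Lindquist [3], the problems (1.2) and (1.3) form a well-connected pair. In finite dimensions they proved that such a pair is well-posed if $f$ is proper and every $J_y$ has at most one critical point [3, Theorem 2.1]. They reached the same conclusion on the Euclidean leaves of a foliation, for proper gradient maps into a Euclidean target with nondegenerate critical points [3, Theorem 3.1]. (We use the numbering of the preprint.) The first proof rests on Brouwer's invariance of domain and the second on Hadamard's theorem.

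We ask how much uniqueness is needed for existence, and whether the dimension has to be finite. For general maps there is little room for improvement. The proper map $x\mapsto(|x|,0,\dots,0)$ of $\mathbb R^n$, $n\ge2$, has empty fibers over a dense set and is not onto. The shift on $\ell^2$ is proper and injective and is not onto either. Gradient maps behave much better, provided they satisfy the following condition at one point.

**Definition 1.1.** A point $x_0\in U$ has *index at most $m$* for $J$ if there is a closed subspace $Z\subset X$ of codimension at most $m$ such that

$$J(x_0+z)\ge J(x_0)+\langle J'(x_0),z\rangle\quad\text{for all small }z\in Z.$$

It has *finite index* if this holds for some $m<\infty$.

If $\dim X<\infty$, every point has finite index, since we may take $Z=\{0\}$. If $X$ is reflexive and $f$ is proper, a point of finite index exists as soon as $J$ is sequentially weakly lower semicontinuous on some closed ball (Proposition 2.2). Thus the usual hypothesis of the direct method suffices, and $J$ need not be bounded below.

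Our main result, Theorem 2.1, concerns a proper $f$ whose potential $J$ has a point of finite index. It says that *if $J_y$ has at most one critical value for a dense set of $y\in N$, then $f$ is onto.* Equivalently, if (1.2) is unsolvable for a single $y$, then there is a nonempty open set of data for which it has two solutions with different values of $J_y$.

Elementary examples show the role of the hypotheses. The function $J(x)=x^3$ shows that "at most one" cannot be replaced by "at most two". The map $f=\arctan$, with $N=\mathbb R$, shows that properness is needed. Finally, let $X=c_0\times\ell^1$ and $J(u,v)=\sum u_iv_i$. Then $f(u,v)=(v,u)\in\ell^1\times\ell^\infty$ is proper and injective but not onto, so the point of finite index cannot be dispensed with in general. We do not know whether it can be dispensed with in Hilbert space. We also stress that our results concern pairs linked by $f=J'$, as in [3, Theorem 3.1], and not all well-connected pairs.

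There are several precedents. In infinite dimensions, invariance of domain is classical for compact perturbations of the identity and for suitable monotone maps [7], for maps of class $(S)_+$ [16], and for Fredholm maps of index zero [17]. We assume none of these structures. Global inverse function theorems based on the Palais–Smale condition [11, 14] start from local invertibility, which for us is a conclusion.

In finite dimensions, the closest result we know is due to Hu [13]. Using Hamiltonian displacements, he proved that the gradient range of a $C^1$ function on $\mathbb R^n$ lies in the closure of its interior, apart from asymptotic values; the $C^2$ theory goes back to Hartman and Nirenberg [12]. This corresponds to the finite-dimensional case of Theorem 2.1 in which the functionals in the dense family have *no* critical points. Guerra and Tione [10, Theorem 5.1] proved that the critical groups of a $C^1$ function with locally injective gradient are constant on a domain in $\mathbb R^n$, and thereby reproved Ball's convexity theorem [2]. These groups are identified in [10] by means of second derivatives, and the corresponding Conley index is identified in [18] under uniform secant bounds. We compute the groups without either assumption.

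In Section 2 we prove the main theorem and deduce a connectedness property of the solution sets. In Section 3 we turn to problems constrained to the leaves of a foliation, and prove invariance of domain, the existence of a Morse index, and a global inverse function theorem. In Section 4 the results are applied to boundary value problems.

Throughout, $H_*$ denotes singular homology with coefficients in $\mathbb Z_2$. The open ball, closed ball and sphere of radius $r>0$ about $0\in X$ are written $B_r$, $\bar B_r$ and $S_r$.

## 2. Existence for the unconstrained problem

**Theorem 2.1.** *Suppose that $f=J':U\to N$ is proper and that $J$ has a point of finite index.*

(i) *If $J_y$ has at most one critical value for each $y$ in a dense subset of $N$, then $J_y$ has a critical point for every $y\in N$.*

(ii) *If $J_y$ has at most one critical point for each $y\in N$, then problem* (1.2) *is well-posed.*

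The hypothesis on the index is most easily checked by the following result, which is proved later in this section.

**Proposition 2.2.** *Let $X$ be reflexive and $f:U\to N$ proper. If $J$ is sequentially weakly lower semicontinuous on some closed ball in $U$, then $J$ has a point of finite index.*

**Example 2.3.** (*Gaps force crossings in Burgers' equation.*) Consider the inviscid Burgers' equation with initial velocity $\nabla Q$, where $Q\in C^1(\mathbb R^n)$. At time $t>0$ the characteristic issuing from $x$ is at $f(x)=x+t\nabla Q(x)$. This is the gradient of $J=\frac12|x|^2+tQ$, and

$$J_y(x)=t\Big(Q(x)+\frac{|y-x|^2}{2t}\Big)-\frac{|y|^2}{2}.$$

The expression in parentheses is the action along the straight path from $x$ to $y$. Suppose that $f$ is proper and that some point is reached by no characteristic at time $t$. By Theorem 2.1, every point of some nonempty open set is then reached by two characteristics with different actions.

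The proof of Theorem 2.1 attaches a homology group to the critical set of $J_y$, shows that it does not depend on $y$, and shows that it is not zero. The first two steps adapt the neighborhoods of Gromoll and Meyer [9], the stability of critical groups [4, 6], and the interleaving argument of persistent homology [5]. The third step is the main one. It uses the generating family of the Legendre transform, an idea familiar from symplectic topology and microlocal sheaf theory [19, 20]. No result from these sources is needed.

A *frame* is a triple $(K,R,\sigma)$, where $K\subset X$ is nonempty and compact and $R,\sigma>0$. We associate with it

$$d=\operatorname{dist}(\cdot,K),\qquad T=\{d\le3R\},\qquad O=\{d<3R\},\qquad \kappa=\sigma\max(d-R,0).$$

A function $G$, of class $C^1$ near $T$, is *adapted* to the frame if

- (A1) $G$ is bounded on $T$;
- (A2) every sequence in $T$ with $G'(x_n)\to0$ has a convergent subsequence;
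- (A3) $\|G'\|\ge2\sigma$ on $\{R\le d\le3R\}$.

For $\alpha<\beta\le\alpha+\sigma R$, define the pair of open sets

$$P(G;\alpha,\beta)=\big(W,\ W\cap\{G<\alpha\}\big),\qquad W=\{x\in O: G(x)+\kappa(x)<\beta\}.$$

Points of $W$ with $d\ge2R$ satisfy $G<\alpha$. Moreover,

$$P(G_1;\alpha,\beta)\subset P(G_2;\alpha+\delta,\beta+\delta)\quad\text{if }|G_1-G_2|\le\delta\text{ on }T. \tag{2.1}$$

Properness supplies frames. Let $y_0\in f(U)$ and $K=f^{-1}(y_0)$. For small $R$ we have $T\subset U$, and $J$ is bounded on $T$. Since $f$ is closed, there is a $\sigma>0$ such that $N$ contains the closed ball of radius $3\sigma$ about $y_0$ and $\|f-y_0\|\ge3\sigma$ on $U\cap\{d\ge R\}$. Consequently,

$$\text{if }\|y-y_0\|\le\sigma,\text{ then }J_y\text{ is adapted and all its critical points lie in }T. \tag{2.2}$$

Suppose that $G$ is adapted and that its critical set $S$ in $T$ is nonempty and lies on one level $c$. The set $S$ is compact by (A2). Its *critical group* is the graded vector space

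$$C(G)=\varprojlim_V H_*\big(V,\,V\cap\{G<c\}\big),$$

where $V$ runs over the open neighborhoods of $S$. It depends only on the germ of $G$ along $S$. If $S$ is empty, we put $C(G)=0$.

*Proof of Theorem 2.1.* Call $y\in N$ *good* if $J_y$ has at most one critical value. Every $y_0\in N$ has a neighborhood in which the groups $C(J_y)$, for good $y$, are mutually isomorphic. If $y_0\in f(U)$, this follows from (2.2) and Lemma 2.6 below. Otherwise it holds because $f(U)$ is closed in $N$.

Since the good points are dense, these isomorphism classes define a locally constant function on $N$. It is constant because $N$ is connected, and it is nonzero by Lemma 2.7. Hence the closed set $f(U)$ contains every good point, which proves (i). Under the hypothesis of (ii), $f$ is a continuous closed bijection, hence a homeomorphism. □

We begin with a descent flow, including a parameter for use in Section 3. The case $m=0$ gives a flow for a single function.

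**Lemma 2.4.** *Let $D\subset\mathbb R^m$ be open and $\pi:X\to\mathbb R^m$ bounded and linear. Suppose that $\Lambda(x,\eta)=G(x)-\eta\cdot\pi x$ is adapted to a fixed frame for each $\eta\in D$. Then there is a continuous semiflow on $O\times D$ which fixes $\eta$ and whose nonconstant orbits satisfy*

$$\dot x=-\theta v,\qquad 0\le\theta\le1,\qquad\|v\|\le1,\qquad\langle\partial_x\Lambda,v\rangle\ge\tfrac12\|\partial_x\Lambda\|. \tag{2.3}$$

*Neither $\Lambda$ nor $\Lambda+\kappa$ increases along orbits. Each orbit either meets $\{d>2R\}$ or clusters, as $t\to\infty$, at a critical point of $\Lambda(\cdot,\eta)$.*

*Proof.* Let $\Sigma\subset O\times D$ be the zero set of $\partial_x\Lambda$, and put $\rho=\min(1,\operatorname{dist}(\cdot,\Sigma))$. A partition of unity gives a locally Lipschitz field $v$ off $\Sigma$ with the stated bounds. Take $\theta=\chi(d)\rho$, where $\chi$ is a Lipschitz cutoff equal to $1$ on $[0,2R]$ and to $0$ on $[5R/2,\infty)$.

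Since $\|\dot x\|\le\rho$, we have $e^{-t}\rho(0)\le\rho(t)\le e^t\rho(0)$. Solutions therefore neither reach $\Sigma$ nor leave $O$, and they exist for all $t\ge0$. Also $\|x(t)-x(0)\|\le(e^t-1)\rho(0)$, so the flow extends continuously by fixing the points of $\Sigma$.

Clearly $\Lambda$ does not increase. Where $d\ge R$, it decreases at a rate of at least $\sigma\theta$ by (A3), while $\kappa$ increases at a rate of at most $\sigma\theta$. Hence $\Lambda+\kappa$ does not increase.

If an orbit stays in $\{d\le2R\}$, then $\int_0^\infty\rho\|\partial_x\Lambda\|\,dt<\infty$ by (A1). So along some sequence $t_n\to\infty$, either $\partial_x\Lambda\to0$ or $\rho\to0$. In the first case (A2) gives a critical cluster point. In the second case there are $(x_n,\eta_n)\in\Sigma$ with $\eta_n\to\eta$ and $x_n-x(t_n)\to0$. Then $\partial_x\Lambda(x_n,\eta)=\pi^*(\eta_n-\eta)\to0$, and (A2) applies to $(x_n)$. □

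We use the flow through the following *absorption principle*. If $E\subset E'$ are open and forward invariant, and every orbit starting in $E'$ meets $E$, then $H_*(E',E)=0$. Indeed, the support of a relative cycle is compact, so the flow carries it into $E$ in finite time.

**Lemma 2.5.** *Let $G$ be adapted, with at most one critical value $c$ on $T$. Then $H_*P(G;\alpha,\beta)=0$ unless $c$ exists and $\alpha\le c<\beta$. In that case $H_*P(G;\alpha,\beta)\cong C(G)$, compatibly with the inclusions obtained by increasing $\alpha$ and $\beta$ within this range.*

*Proof.* The set $W$ is forward invariant. An orbit in $W$ either enters $\{G<\alpha\}$ or clusters at the critical set $S$. In the latter case $G$ decreases to $c$ along the orbit, so $c<\beta$. Absorption gives the first assertion.

Now let $\alpha\le c<\beta$ and $A=W\cap\{G<c\}$. Every orbit in $A$ enters $\{G<\alpha\}$. Hence $H_*P(G;\alpha,\beta)\to H_*(W,A)$ is an isomorphism.

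By (A2), for each small $r$ the function $G$ is also adapted to a frame $(S,r,\sigma_r)$ whose set $T$ lies in $W$. Let $d_r,\kappa_r$ belong to this frame, and put

$$V_r=\{d_r<3r,\ G+\kappa_r<c+\sigma_r r\}.$$

By (2.3), $G+\kappa_r$ does not increase along our flow while $d_r<3r$. An orbit can therefore leave $V_r$ only after reaching $d_r\ge2r$, where it lies in $A$. Thus $V_r\cup A$ is forward invariant, and every orbit in $W$ meets it. By absorption and excision,

$$H_*(V_r,V_r\cap A)\to H_*(V_r\cup A,A)\to H_*(W,A)$$

are isomorphisms. The sets $V_r$ form a neighborhood base of $S$, so the natural map $C(G)\to H_*(W,A)$ is an isomorphism. All these maps are induced by inclusions, which gives the compatibility. □

**Lemma 2.6.** *Let $G_1,G_2$ be adapted to the same frame, each with at most one critical value on $T$. If $|G_1-G_2|\le\delta<\sigma R/2$ on $T$, then $C(G_1)\cong C(G_2)$. If these groups are nonzero, the two critical values differ by at most $\delta$.*

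*Proof.* Suppose $C(G_1)\ne0$, and let $c$ be the critical value of $G_1$. For small $\varepsilon>0$, (2.1) gives

$$P(G_1;c-2\delta,c+\varepsilon)\subset P(G_2;c-\delta,c+\delta+\varepsilon)\subset P(G_1;c,c+2\delta+\varepsilon).$$

By Lemma 2.5 the composite induces an isomorphism. Hence the middle pair has nonzero homology, $G_2$ has its critical value in $[c-\delta,c+\delta+\varepsilon)$, and $C(G_1)$ embeds in $C(G_2)$. By symmetry, the two groups have the same dimension in each degree. □

**Lemma 2.7.** *Under the hypotheses of Theorem* 2.1(i), *$C(J_y)\neq0$ for some good $y$.*

*Proof.* After a translation and the subtraction of an affine function, we may assume that $0$ has finite index and that $J(0)=0$, $f(0)=0$. Take a frame as in (2.2) with $y_0=0$. Choose $r\le R/2$ so that $\|f\|\le\sigma$ on $\bar B_{2r}$ and $J\ge0$ on $Z\cap\bar B_{2r}$.

*Step 1: after shrinking $Z$, there is a $b>0$ with $J\ge b$ on $Z\cap S_r$.*

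Let $z_n\in Z\cap S_r$ and $J(z_n)\to0$. Ekeland's principle [8] on $Z\cap\bar B_{2r}$ gives points $w_n$ with $w_n-z_n\to0$ and $\|f(w_n)|_Z\|\to0$. By the Hahn–Banach theorem, the distance from $f(w_n)$ to the finite-dimensional annihilator of $Z$ tends to zero. As $\|f(w_n)\|\le\sigma$, a subsequence of $f(w_n)$ converges in $N$. By properness, $(z_n)$ has a convergent subsequence.

In particular, the zeros of $J$ on $Z\cap S_r$ form a compact set not containing the origin. There are finitely many bounded linear functionals with no common zero on this set. Replace $Z$ by its intersection with their kernels. The compactness just proved then gives $b$. Leaving aside the trivial case $X=\{0\}$, we may also assume that $m=\operatorname{codim}Z\ge1$.

*Step 2: a homology class which survives.*

Let $\pi:X\to\mathbb R^m$ be a bounded linear surjection with kernel $Z$, and let $e$ be a linear right inverse. Choose $\lambda>0$ so that $\|\pi^*\eta\|<\sigma$ on $D=\{|\eta|<2\lambda\}$, and put

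$$\Lambda(x,\eta)=J(x)-\eta\cdot\pi x .$$

Consider the disc

$$\Delta(u)=(t\,eu,\ \lambda u),\qquad u\in\mathbb R^m,\ |u|\le1. \tag{2.4}$$

Put $\gamma=t\lambda/2$. Since $f(0)=0$, we can take $t>0$ so small that $\|t\,eu\|<r$ and $|J(t\,eu)|<\gamma$ for $|u|\le1$, and $2\gamma\le\min(b,\sigma R)$. Then $\Lambda(\Delta(u))=J(t\,eu)-2\gamma|u|^2$. So $\Lambda<\gamma$ on the disc and $\Lambda<-\gamma$ on its boundary. Also $\kappa=0$ on the disc.

For $s\in\mathbb R$ and open $V\subset D$, let $P_s(V)$ be the pair of open subsets of $O\times V$ whose fiber over $\eta$ is $P(\Lambda(\cdot,\eta);s-\gamma,s+\gamma)$. The disc defines a class in $H_mP_0(D)$. We claim that

$$H_mP_0(D)\to H_mP_\gamma(D)\quad\text{is not zero}. \tag{2.5}$$

Write $P_\gamma(D)=(E,E^-)$, and put

$$F=E\cap\big((Z\cap\bar B_r)\times D\big),\qquad E_r=E\cap(B_r\times D).$$

The set $F$ is closed in $E$, and $0\le\Lambda=J<2\gamma\le b$ on it. Hence $F$ misses $E^-$ and is contained in the open set $E_r$. Using excision and the map $(x,\eta)\mapsto\pi x$, we obtain

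$$H_m(E,E^-)\to H_m(E,E\setminus F)\cong H_m(E_r,E_r\setminus F)\to H_m(\mathbb R^m,\mathbb R^m\setminus\{0\}).$$

The disc lies in $E_r$ and is sent to $u\mapsto tu$, which represents the generator. This proves (2.5).

*Step 3: if $C(J_y)=0$ for every good $y$, then* (2.5) *fails.*

Put $\varepsilon=2^{-m}\gamma$. Since $T$ is bounded and the good points are dense, there is a $\delta>0$ with the following property. For each nonempty open $V\subset D$ of diameter at most $\delta$, some good $y$ with $\|y\|<\sigma$ satisfies $|J_y-\Lambda(\cdot,\eta)|\le\varepsilon/2$ on $T$ for all $\eta\in V$. By (2.1),

$$P_s(V)\subset P\big(J_y;\,s-\gamma+\tfrac\varepsilon2,\,s+\gamma+\tfrac\varepsilon2\big)\times V\subset P_{s+\varepsilon}(V).$$

The middle pair has zero homology, by Lemma 2.5 and the Künneth formula. Thus

$$H_*P_s(V)\to H_*P_{s+\varepsilon}(V)\quad\text{is zero for all }s. \tag{2.6}$$

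By additivity, (2.6) also holds if $V$ is a disjoint union of open sets of diameter at most $\delta$.

The real line is the union of two sets, each a disjoint union of short open intervals. Taking products, we write $D=D_1\cup\dots\cup D_{2^m}$, where each $D_j$ is a disjoint union of open sets of diameter at most $\delta$. Put $V_j=D_1\cup\dots\cup D_j$. We show by induction that $H_*P_s(V_j)\to H_*P_{s+j\varepsilon}(V_j)$ is zero for all $s$.

The case $j=1$ is (2.6). For $j>1$, take a class in $H_*P_s(V_j)$ and use the Mayer–Vietoris sequence of $V_j=V_{j-1}\cup D_j$. The image of the class in $H_{*-1}P_s(V_{j-1}\cap D_j)$ vanishes at level $s+\varepsilon$, by (2.6). At that level, therefore, the class is a sum of classes coming from $V_{j-1}$ and from $D_j$. Both vanish at level $s+j\varepsilon$, which completes the induction.

Taking $j=2^m$ and $s=0$ contradicts (2.5). □

*Proof of Proposition 2.2.* We may assume that $\dim X=\infty$, that the ball is $\bar B_{2r}$, and that $J(0)=0$, $f(0)=0$. By the Eberlein–Šmulian theorem, the sublevel sets of $J$ in $\bar B_{2r}$ are weakly compact. So $J$ is weakly lower semicontinuous there along nets as well.

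It suffices to find a closed subspace $Z$ of finite codimension with $\inf_{Z\cap S_r}J>0$. For then a minimizer of $J$ on $Z\cap\bar B_r$ lies in $B_r$ and has finite index.

Suppose there is no such $Z$. Then there is a net $z_\nu\in S_r$ converging weakly to $0$ with $\limsup J(z_\nu)\le0$. Let $K=f^{-1}(0)$. We have $\liminf\operatorname{dist}(z_\nu,K)\ge r/2$. Otherwise, by compactness of $K$, a subnet satisfies $\|z_\nu-q\|\le s<r/2$ for some $q\in K$. Weak lower semicontinuity of the norm then gives $\|q\|\le s$, whence $r\le2s$, a contradiction.

By properness, there is thus a $\sigma>0$ such that, eventually, $\|f\|\ge\sigma$ on $z_\nu+\bar B_{r/4}$. Fix $0<\rho\le r/4$, and let $w_\nu$ minimize $J+\frac\sigma2\|\cdot-z_\nu\|$ on $z_\nu+\bar B_\rho$. At an interior minimizer we would have $\|f\|\le\sigma/2$. So eventually $\|w_\nu-z_\nu\|=\rho$, and

$$J(w_\nu)\le J(z_\nu)-\sigma\rho/2 .$$

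A weak cluster point $w$ of $(w_\nu)$ satisfies $\|w\|\le\rho$ and $J(w)\le-\sigma\rho/2$. For small $\rho$ this contradicts $J'(0)=0$. □

We end the section with two consequences. The first shows that uniqueness on a dense set restricts the solution set for all data.

**Corollary 2.8.** *Let $X$ be reflexive and let $J$ be sequentially weakly lower semicontinuous on every closed ball in $U$, as is always the case if $\dim X<\infty$. Suppose that $f:U\to N$ is proper and that* (1.2) *has at most one solution for each $y$ in a dense subset of $N$. Then the solution set is nonempty, compact and connected for every $y\in N$. In particular, an isolated solution is the only solution.*

*Proof.* By Theorem 2.1 and Proposition 2.2, only connectedness remains to be proved. Suppose that $f^{-1}(y_0)$ is covered by disjoint open sets $V_1,V_2\subset U$ and meets both. Since $f$ is closed, there is an open ball $N'\subset N$ about $y_0$ with $f^{-1}(N')\subset V_1\cup V_2$. Both maps $f:V_i\cap f^{-1}(N')\to N'$ are proper, so both are onto by the same two results. Hence every $y\in N'$ has two preimages, contrary to the hypothesis. □

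In finite dimensions one obtains a statement about arbitrary $C^1$ functions. Let $\mathcal A$ be the closed set of limits of $\nabla J(x_n)$ along sequences leaving every compact subset of $U$.

**Corollary 2.9.** *Let $U\subset\mathbb R^n$ be open, let $J\in C^1(U)$, and let $N$ be a component of $\mathbb R^n\setminus\mathcal A$. If $N$ meets both $\nabla J(U)$ and its complement, then $J_y$ has at least two critical values for all $y$ in a nonempty open subset of $N$.*

*Proof.* The map $\nabla J:(\nabla J)^{-1}(N)\to N$ is proper and not onto. Apply Theorem 2.1(i). □

## 3. A global inverse function theorem for constrained problems

Let $L$ be a metric space and $M$ a connected open subset of $L\times X$. Put $g(a,x)=a$, and assume that every leaf $M_a=\{x:(a,x)\in M\}$ is nonempty. On each leaf let $J^a$ be a $C^1$ functional, and write $f(a,x)=f^a(x)=(J^a)'(x)$. We wish to solve $f=y$ subject to the constraint $g=a$.

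We assume that the functionals vary continuously with the leaf, in the following sense: for each $(a_0,x_0)\in M$ there is a ball about $x_0$ on which $J^a\to J^{a_0}$ and $f^a\to f^{a_0}$ uniformly as $a\to a_0$. In finite dimensions this is just joint continuity.

When $f^a$ is injective and proper on a closed ball about $x$, we write $C(a,x)$ for the critical group of $J^a_y$ at its isolated critical point $x$, where $y=f^a(x)$.

**Theorem 3.1.** *Suppose that each $f^a:M_a\to N$ is proper, that $(f,g)$ is locally injective, and that one of the functionals $J^a$ has a point of index at most $m$. Then:*

(i) *$(f,g):M\to N\times L$ is a local homeomorphism.*

(ii) *There is an integer $k$, $0\le k\le m$, such that, for all $(a,x)\in M$, the group $C(a,x)$ is $\mathbb Z_2$ in degree $k$ and zero in all other degrees.*

*If, in addition, the leaves are connected and $N$ is simply connected, then:*

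(iii) *$(f,g)$ is a homeomorphism. Thus $J^a_y$ has exactly one critical point $x(a,y)$, which depends continuously on $(a,y)$.*

(iv) *The Legendre transform $y\mapsto\langle y,x(a,y)\rangle-J^a(x(a,y))$ is $C^1$ on $N$, with derivative $x(a,y)$.*

The well-posedness assertion of [3, Theorem 3.1] is recovered, one leaf at a time, by taking $X=\mathbb R^n$. There the hypothesis on the index is automatic, and nondegeneracy of the critical points implies local injectivity.

*Proof.* Each point of $M$ has a neighborhood $L_0\times B$, with $B$ a closed ball, on which $(f,g)$ is injective and $f$ takes values in a closed ball contained in $N$. Then $f^a:B\to X^*$ is proper for $a\in L_0$. So (i) and (ii) follow from Lemma 3.2 below.

Each $f^a$ is now a closed local homeomorphism with finite fibers, and hence a covering of $N$. Under the additional hypotheses it has one sheet. Thus $(f,g)$ is a continuous open bijection, which proves (iii).

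For (iv), fix $a$, drop it from the notation, and denote the Legendre transform by $J^*$. Let $y_0\in N$ and $x_0=f^{-1}(y_0)$, and take a frame $(\{x_0\},R,\sigma)$ as in (2.2). The functions $J_{y_0}$ and $J_y+\langle y-y_0,x_0\rangle$ differ by at most $3R\|y-y_0\|$ on $T$. By (ii) and Lemma 2.6,

$$|J^*(y)-J^*(y_0)-\langle y-y_0,x_0\rangle|\le3R\|y-y_0\|$$

for $y$ near $y_0$. Since $R$ can be taken arbitrarily small, $J^*$ has the derivative $x_0$ at $y_0$. This derivative is continuous by (iii). □

The next lemma takes the place of Brouwer's theorem.

**Lemma 3.2.** (Invariance of domain.) *Suppose that each point of $M$ has a neighborhood $L_0\times B$, with $B$ a closed ball, on which $(f,g)$ is injective and each $f^a:B\to X^*$ is proper. If some $J^a$ has a point of index at most $m$, then $(f,g):M\to X^*\times L$ is open, and conclusion* (ii) *of Theorem* 3.1 *holds.*

*Proof.* Let $(a_0,x_0)\in M$ and $y_0=f(a_0,x_0)$. For each small $R$, injectivity and properness give a $\sigma>0$ with $\|f^{a_0}(x)-y_0\|\ge3\sigma$ for $R\le\|x-x_0\|\le3R$. For $(a,y)$ near $(a_0,y_0)$, the function $J^a_y$ is then adapted to $(\{x_0\},R,\sigma)$, has at most one critical point in $T$, and is uniformly close to $J^{a_0}_{y_0}$ on $T$. By Lemma 2.6, its critical group in $T$ is isomorphic to $C(a_0,x_0)$.

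Taking $y=f(a,x)$ shows that $C(a,x)$ is locally constant up to isomorphism, hence constant on $M$. Lemma 3.3 below identifies it and shows that it is nonzero. Therefore $J^a_y$ has a critical point in $T$ for all $(a,y)$ near $(a_0,y_0)$. As $R$ is arbitrarily small, $(f,g)$ is open. □

**Lemma 3.3.** *Let $J$ be $C^1$ near a closed ball $B$ centered at $x_0$, and let $f=J':B\to X^*$ be injective and proper. If $x_0$ has index at most $m$, then the critical group $C$ of $J_{f(x_0)}$ at $x_0$ is one-dimensional and lies in a degree $k\le m$.*

*Proof.* Normalize so that $x_0=0$, $J(0)=0$ and $f(0)=0$. We may assume that $\operatorname{codim}Z=m$. If $m=0$, then $0$ is a local minimum, and $C$ is the homology of a ball. So let $m\ge1$, and define $\pi$, $e$ and $\Lambda$ as in Lemma 2.7. For open $Y\subset X\times\mathbb R^m$, write

$$h(Y)=H_*\big(Y,\,Y\cap\{\Lambda<0\}\big).$$

We shall compute one map between such groups in two ways.

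*Step 1: invariant neighborhoods.*

Take a frame $(\{0\},R,\sigma)$ such that $T\subset B$, $J$ is bounded on $T$, $J\ge0$ on $Z\cap T$, and $\|f\|\ge3\sigma$ for $R\le\|x\|\le3R$. Put $b=\sigma R/2$ and $(W,A)=P(J;-b,b)$. By Lemma 2.5, $H_*(W,A)\cong C$.

Choose $0<\rho<R$ with $|J|<b$ on $\bar B_\rho$, and let $\tau>0$ be the infimum of $\|f\|$ on $T\setminus B_\rho$. Let $D$ be an open ball about $0\in\mathbb R^m$ on which

$$\|\pi^*\eta\|\le\min(\tau/3,\ \sigma/6). \tag{3.1}$$

Then each $\Lambda(\cdot,\eta)$ is adapted. Also $|\eta\cdot\pi x|\le b$ on $T\times D$, so $\Lambda<0$ on $A\times D$. Along the flow of Lemma 2.4,

$$\langle f,v\rangle\ge\tfrac12\|f\|-\tfrac32\|\pi^*\eta\|.$$

The right side is nonnegative outside $B_\rho$ and at least $\sigma$ outside $B_R$. Hence neither $J$ nor $J+\kappa$ increases outside $B_\rho$. It follows that $W\times D$ and $A\times D$ are forward invariant. Every orbit in $W\times D$ enters $A\times D$ or clusters at a critical point.

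*Step 2: a product formula.*

Let $D^-$ consist of those $\eta\in D$ for which $\Lambda(\cdot,\eta)$ has no critical point in $T$ with nonnegative value. This set is open, by properness. Consider the open, forward invariant sets

$$E=(W\times D)\cap\{\Lambda<0\},\qquad E_1=(A\times D)\cup(W\times D^-),\qquad E_2=E\cup(W\times D^-).$$

Both $E$ and $E_1$ are contained in $E_2$, and every orbit in $E_2$ meets both. Indeed, if $\eta\in D^-$, the orbit starts in $E_1$, and it enters $E$ because any critical value is negative. If $\eta\notin D^-$, the orbit starts in $E$. By injectivity, $\Lambda(\cdot,\eta)$ then has just one critical point in $T$, and its value is nonnegative. The orbit cannot cluster there, so it enters $A\times D\subset E_1$.

Absorption and the Künneth formula now give

$$h(W\times D)\cong H_*(W\times D,E_2)\cong H_*(W\times D,E_1)\cong C\otimes H_*(D,D^-). \tag{3.2}$$

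These isomorphisms are natural with respect to shrinking $D$.

*Step 3: shrinking $W$.*

Construct $(W',A')$ as in Step 1 from a smaller frame, with $W'\subset W$. Let $D'\subset D$ be a ball about $0$ satisfying (3.1) for that frame too. By injectivity and properness, we can take $D'$ so small that, for $\eta\in D'$, any critical point of $\Lambda(\cdot,\eta)$ in $T$ lies in $W'$.

The estimates of Step 1 use only (2.3). So an orbit of the original flow can leave $W'\times D'$ only after entering $A'\times D'$, where $\Lambda<0$. Hence the union of $W'\times D'$ and $(W\times D')\cap\{\Lambda<0\}$ is forward invariant, and every orbit in $W\times D'$ meets it. By absorption and excision, $h(W'\times D')\to h(W\times D')$ is an isomorphism. In view of (3.2),

$$\operatorname{im}\big(h(W'\times D')\to h(W\times D)\big)\ \cong\ C\otimes I, \tag{3.3}$$

where $I$ is the image of $H_*(D',D'\cap D^-)$ in $H_*(D,D^-)$.

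*Step 4: for small $W'\times D'$, the image in* (3.3) *is one-dimensional and lies in degree $m$.*

Fix $\lambda>0$ smaller than the radius of $D$, and put $\mu=1+\|e\|$. Choose $t>0$ so that $B_{\mu t}\subset W$ and $\mu\|f\|\le\lambda/2$ on $B_{\mu t}$. Let

$$Y=B_t\times\{|\eta|<\lambda\},\qquad Y_1=B_{\mu t}\times D .$$

If $(x,\eta)\in Y$ and $\Lambda(x,\eta)<0$, then $x\notin Z$, so $u=\pi x/|\pi x|$ is defined. Move this point along the three segments

$$(x,\eta)\ \longrightarrow\ (x,\lambda u)\ \longrightarrow\ (x+t\,eu,\lambda u)\ \longrightarrow\ (t\,eu,\lambda u),$$

all of which lie in $Y_1$. On the first, $\Lambda$ does not increase, since $\eta\cdot\pi x\le\lambda|\pi x|$. On the second it decreases, since $\langle f,eu\rangle<\lambda$. On the third, $\Lambda\le\lambda t/2-\lambda t<0$.

Thus the inclusion of $Y\cap\{\Lambda<0\}$ in $Y_1\cap\{\Lambda<0\}$ is homotopic to a map which factors through the unit sphere of $\mathbb R^m$. Since $Y$ and $Y_1$ are convex, the exact sequences of the pairs show that the image of $h(Y)\to h(Y_1)$ has dimension at most one and lies in degree $m$. If we choose $W'\times D'\subset Y$, the same is true of the image in (3.3).

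On the other hand, a disc (2.4), with first its parameter $\lambda$ and then its parameter $t$ chosen sufficiently small, lies in $W'\times D'$ and has its boundary in $\{\Lambda<0\}$. Its class is nonzero in $h(W\times D)$, because $(x,\eta)\mapsto\pi x$ maps $(W\times D,E)$ to $(\mathbb R^m,\mathbb R^m\setminus\{0\})$ and sends this class to the generator.

Consequently $C\otimes I$ is one-dimensional and lies in degree $m$. This forces $C$ to be one-dimensional, in a degree at most $m$. □

**Remark 3.4.** The group in Theorem 3.1(ii) is that of a nondegenerate critical point of Morse index $k$, although no Hessian is assumed to exist. If $m=0$, then $k=0$, and every critical point is a local minimum. Indeed, $H_0(V,V\cap\{G<c\})=0$ for any ball $V$ that meets $\{G<c\}$. Thus one local minimum on one leaf makes all critical points on all leaves local minima. This extends the corresponding assertion of [3, Corollary 3.3]; in $\mathbb R^n$ it is closely related to Ball's theorem [2].

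## 4. Some boundary value problems arising in the calculus of variations

Let $\Omega\subset\mathbb R^n$ be a bounded domain, let $1<p<\infty$, and put $X=W^{1,p}_0(\Omega;\mathbb R^l)$. Consider

$$J(u)=\int_\Omega\big(F(\nabla u)-\Gamma(u)\big)\,dx,$$

where $F$ and $\Gamma$ are $C^1$, $F$ is nonnegative and quasiconvex in the sense of Morrey, and

$$|F'(\xi)|\le c(1+|\xi|^{p-1}),\qquad|\Gamma'(s)|\le c(1+|s|^{p-1}).$$

Then $J$ is $C^1$ on the reflexive space $X$. It is sequentially weakly lower semicontinuous: the first term is so by [1], and the second is sequentially weakly continuous by the compact embedding of $X$ in $L^p$. Equation (1.2) is the weak form of

$$-\operatorname{div}F'(\nabla u)-\Gamma'(u)=y\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{4.1}$$

Smooth compactly supported data are dense in $X^*$. Hence Theorem 2.1, Proposition 2.2 and Corollary 2.8 give the following.

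**Corollary 4.1.** *Suppose that $J':X\to X^*$ is proper.*

(i) *Either* (4.1) *is solvable for every $y\in X^*$, or there is a nonempty open set of $y$ for which it has two solutions with different energies $J_y$.*

(ii) *If* (4.1) *has at most one weak solution for each smooth compactly supported $y$, then its solution set is nonempty, compact and connected for every $y\in X^*$.*

**Example 4.2.** (*Nonresonant $p$-Laplace systems.*) Let $F(\xi)=|\xi|^p/p$. Suppose that $\Gamma'(s)=\psi(s)+o(|s|^{p-1})$ as $|s|\to\infty$, where $\psi$ is continuous and positively homogeneous of degree $p-1$. Suppose also that $-\Delta_pu=\psi(u)$ has no nonzero solution in $X$. We check that $J'$ is proper.

Let $J'(u_n)$ converge. If $(u_n)$ is bounded, a subsequence converges in $L^p$, and along it $\Gamma'(u_n)$ converges in $X^*$. Since $-\Delta_p:X\to X^*$ is a homeomorphism, this subsequence converges in $X$. If instead $\|u_n\|\to\infty$ along a subsequence, the same argument applied to $u_n/\|u_n\|$ produces a solution of $-\Delta_pu=\psi(u)$ of norm one, which is excluded.

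So Corollary 4.1 applies, although $\Gamma'$ is merely continuous and $J$ may be unbounded in both directions. For every such system, nonexistence for one right-hand side forces multiplicity for an open set of right-hand sides.

Properness also follows from a stability estimate. In that case the estimate alone implies well-posedness, for (4.1) and more generally.

**Corollary 4.3.** *Let $X$ be reflexive, and let $J\in C^1(X)$ be sequentially weakly lower semicontinuous on some closed ball. Suppose that*

$$\|J'(u)-J'(v)\|\ge\omega(\|u-v\|),\qquad u,v\in X,$$

*where $\omega$ is nondecreasing and positive on $(0,\infty)$. Then $J'$ is a homeomorphism of $X$ onto $X^*$, and its inverse is the derivative of a $C^1$ functional.*

*Proof.* The map $J'$ is injective. It is proper because $(u_n)$ is a Cauchy sequence whenever $(J'(u_n))$ is. Apply Proposition 2.2 and Theorem 3.1, with $L$ a point. □

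Nirenberg [15] asked whether a continuous expanding map of a Hilbert space must be onto if its image has an interior point. Corollary 4.3, with $\omega(s)=s$, gives an affirmative answer for gradients of functionals that are sequentially weakly lower semicontinuous on some closed ball. For these maps no interior point has to be assumed.
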